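\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}_2(\mathbb{R})}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of Affine Stability for\\
Continuous-Domain Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group convolutional neural networks are designed to give similar outputs on
images that nearly agree after a geometric transformation. Mohaddes and
Lederer state such a guarantee for a three-layer network over the affine group
$G_2=\R^2\rtimes\GL$ and argue it with a separate estimate for each layer. We
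give a short proof that needs no layerwise estimates. The first two layers act
as a family of commuting planar convolutions, and the commutation relation,
integrated once over $\GL$, shows that the two outputs are equal. The proof
treats all $L^p$ distances at once, including the two in the original
statement. It also explains why the bound holds: the network sends every $L^p$
image on which it is defined to zero. Max pooling avoids this degeneracy and
obeys the same bound in the supremum distance.
\end{abstract}

\section{Introduction}

A convolutional neural network applies the same filter at every position of an
image, so that a shift of the input only shifts the features. Group
convolutional neural networks (G-CNNs) \cite{CW} carry this principle over to
larger groups of transformations. A typical G-CNN lifts the image to a
function on the group, convolves it there, and pools the result \cite{Bekkers}.

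This paper concerns the main theorem of Mohaddes and Lederer
\cite[Theorem~1]{ML}, which treats such a network $\Sigma$ over the group of
all invertible affine maps of the plane. It states that if $f_1$ is within
$\epsilon$ of an affine transform of $f_2$, in the $L^1$ or the supremum
distance, then $|\Sigma f_1-\Sigma f_2|<c\epsilon$. Here $c$ is the product of
the $L^1$ norms of the two kernels.

The argument in \cite{ML}, which is the only one we know of, chains three
estimates, one per layer. The first two \cite[Theorems~2 and~3]{ML} give
bounds in the supremum norm. The third \cite[Theorem~4]{ML} assumes that the
lifted signals are close in $L^1(G_2)$. That assumption does not follow from
closeness of the inputs in either distance (see Example~\ref{ex:square}), so
the chain leaves a step open. We replace the whole chain with the fact that
convolutions on $\R^2$ commute.

Related work falls into three groups. The first builds affine G-CNNs.
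MacDonald, Ramasinghe and Lucey \cite{MRL} prove equivariance of the lifting
and convolution layers and point out that global pooling need not be well
defined, while Mironenco and Forr\'e \cite{MF} develop Haar integration for
such networks. The second proves stability for pooling by a maximum, either
over a group \cite{CIMP} or over a transversal \cite{KMPV}. The third, wavelet
theory, is the closest to our method. There it is known that a matrix group $H$
whose dual action has noncompact stabilizers admits no wavelet, because the
Calder\'on integral $\int_H|\hat\psi(A^\top\xi)|^2\,d\mu_H(A)$ is zero or
infinite \cite{LWWW,OS,Fuhr}. We borrow this divergence idea and verify the
instance we need directly. In wavelet theory it is combined with the Plancherel
formula for $L^2$ signals. Combining it with commutativity instead lets us
handle inputs that are merely bounded.

The paper contributes the following.
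\begin{enumerate}
\item We prove the stability theorem in under a page, with one argument for
both distances and for arbitrary integrable kernels. No result of \cite{ML} is
used.
\item We obtain the stronger conclusion $\Sigma f_1=\Sigma f_2$. The reason is
that $\Sigma$ vanishes on every $L^p$ signal on which it is defined.
\end{enumerate}

\noindent
Thus the theorem is true, but the idealized network it describes cannot
distinguish images. We therefore also record a version for max pooling, in
which the constant $c$ is attained.

\subsection{Preliminaries}

A \emph{signal} is a Borel function $f:\R^2\to\R$, and $\|f\|_\infty$ denotes
$\sup|f|$.

\begin{definition}[Affine group]
The group $G_2$ consists of the maps $[x,A]:z\mapsto x+Az$ with $x\in\R^2$ and
$A\in\GL$. It acts on functions on $\R^2$, and on functions on $G_2$, by
$\rho(g)f=f(g^{-1}\,\cdot\,)$. Its left Haar measure is
\begin{equation}\label{eq:haar}
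d\mu([x,A])=dx\,d\lambda(A),\qquad d\lambda(A)=\frac{dA}{|\det A|^3},
\end{equation}
where $dA$ is Lebesgue measure on the four entries of $A$.
\end{definition}

The measure $\mu$ is left invariant because $[x,A]\mapsto[y+Bx,BA]$ has
Jacobian $|\det B|^3$.

\begin{definition}[$\epsilon$-affine invariance]
Let $1\le p\le\infty$. Two signals $f_1,f_2$ are \emph{$\epsilon$-affine
invariant in $L^p$} if $\|f_1-\rho(g_0)f_2\|_p<\epsilon$ for some $g_0\in G_2$.
\end{definition}

The cases $p=1$ and $p=\infty$ are those of \cite{ML}. Besides the
Fubini--Tonelli theorem, we use two textbook facts \cite{Folland}. The first is
Minkowski's inequality
$\|\int|F(\cdot,\omega)|\,dm(\omega)\|_p\le\int\|F(\cdot,\omega)\|_p\,dm(\omega)$
for a finite measure $m$. The second is that the Fourier transform of a finite
signed measure on $\R^2$ is continuous, is bounded by the total variation, and
vanishes identically only for the zero measure. For $u\in L^1(\R^2)$ we write
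$\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}\,dx$.

\subsection{Group convolutional neural networks architecture}

Fix nonzero kernels $k_1\in L^1(\R^2)$ and $k_2\in L^1(G_2)$. The network of
\cite{ML} has the following layers.

\begin{definition}[Lifting layer]
For a signal $f$ and $g=[x,A]$,
\[
\K f(g)=\frac{1}{|\det A|}\int_{\R^2}f(y)\,k_1(g^{-1}y)\,dy
=\int_{\R^2}f(gz)\,k_1(z)\,dz .
\]
\end{definition}

\begin{definition}[Group convolution layer]
For $F:G_2\to\R$ and $h\in G_2$,
\[
(F*k_2)(h)=\int_{G_2}F(g)\,k_2(h^{-1}g)\,d\mu(g)
=\int_{G_2}F(hg)\,k_2(g)\,d\mu(g).
\]
\end{definition}

\begin{definition}[$\R$-projection layer]
A feature map $F\in L^1(G_2)$ is sent to $\int_{G_2}F\,d\mu$, as in
\cite[Theorem~4]{ML}.
\end{definition}

With $\Phi f=(\K f)*k_2$, the network is therefore
\begin{equation}\label{eq:net}
\Phi f(h)=\int_{G_2}\int_{\R^2}f(hgz)\,k_1(z)\,k_2(g)\,dz\,d\mu(g),
\qquad
\Sigma f=\int_{G_2}\Phi f\,d\mu .
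\end{equation}
All integrals are Lebesgue integrals. So $f$ lies in the \emph{domain} of
$\Sigma$ when the first two layers converge absolutely almost everywhere and
$\Phi f\in L^1(G_2)$. This domain is a vector space on which $\Sigma$ is linear.

\section{Main Result}

We first state the stability theorem and reduce it to a statement about one
signal. We then compute the convolution and the integral over $G_2$. The
Appendix contains the proofs of these two computations.

\subsection{Problem Statement}

The inequality $|\Sigma f_1-\Sigma f_2|<c\epsilon$ presupposes that the two
outputs exist and that $c\ne0$. We assume nothing further.

\begin{theorem}[Stability of the G-CNN architecture]\label{thm:main}
Let $f_1,f_2$ be signals in the domain of $\Sigma$ that are $\epsilon$-affine
invariant in $L^p$ for some $1\le p\le\infty$. Then
\[
|\Sigma f_1-\Sigma f_2|<c\epsilon,
\qquad c=\|k_1\|_{L^1(\R^2)}\,\|k_2\|_{L^1(G_2)} .
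\]
In fact, $\Sigma f_1=\Sigma f_2$.
\end{theorem}

\begin{proof}
Choose $g_0$ such that $f=f_1-\rho(g_0)f_2$ lies in $L^p$. In \eqref{eq:net},
replacing $f_2$ by $\rho(g_0)f_2$ only replaces $h$ by $g_0^{-1}h$. As $\mu$ is
left invariant, this changes neither the convergence of the integrals nor the
output. Hence $f$ is in the domain of $\Sigma$ and
$\Sigma f_1-\Sigma f_2=\Sigma f$, which is zero by Theorem~\ref{thm:zero} below.
\end{proof}

\begin{remark}
Some vanishing is forced by the stability bound itself, however the last layer
is interpreted. For integrable $f$ we have
$\|\rho([0,sI])f\|_1=s^2\|f\|_1\to0$ as $s\to0$. So a network that satisfies
the bound for $p=1$ must give $f$ the same output as the zero signal.
\end{remark}

\subsection{Convolution Computation}

In \eqref{eq:net} the signal depends on $g$ and $z$ only through the point
$gz$. Let $\nu$ be the image of the signed measure
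$k_1(z)k_2(g)\,dz\,d\mu(g)$ under $(g,z)\mapsto gz$. It is a signed measure on
$\R^2$ of total variation at most $c$. Put
\[
T_Af(x)=\int_{\R^2}f(x+Ay)\,d\nu(y),
\qquad
\varphi(\eta)=\int_{\R^2}e^{i\eta\cdot y}\,d\nu(y).
\]
The next statement says that, for each fixed matrix $A$, the first two layers
are the ordinary planar convolution $T_A$, with the usual properties.

\begin{proposition}[Planar form of the first two layers]\label{prop:planar}
Let $f\in L^p(\R^2)$ with $1\le p\le\infty$, let $u\in L^1(\R^2)$, and let
$A,B\in\GL$. Then, for almost every $x$ and every $\xi$,
\[
\Phi f([x,A])=T_Af(x),\qquad
T_AT_Bf(x)=T_BT_Af(x),\qquad
\widehat{T_Au}(\xi)=\varphi(A^\top\xi)\,\hat u(\xi).
\]
\end{proposition}

\subsection{Integral over $G_2$}

It remains to evaluate the projection layer.

\begin{theorem}[Value of the projection]\label{thm:zero}
If $f\in L^p(\R^2)$, $1\le p\le\infty$, is in the domain of $\Sigma$, then
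$\Sigma f=0$.
\end{theorem}

The reason is that at a horizontal frequency $\xi$ the multiplier
$\varphi(A^\top\xi)$ does not depend on the second row of $A$, and integration
over that row diverges.

\begin{remark}
Two variants of the setting of \cite{ML} are also covered. First, $k_1$ may be
a distribution of finite total variation, such as a point mass: read
$k_1(z)\,dz$ as that measure throughout. Second, for $f_1,f_2\in L^p$ one may
read $\Sigma f_1-\Sigma f_2$ as the single integral
$\int(\Phi f_1-\Phi f_2)\,d\mu$ and require only that it converge absolutely.
It is then zero by Theorem~\ref{thm:zero} applied to $f_1-f_2$.
\end{remark}

The following example shows that existence of the outputs has to be assumed. It
also exhibits the open step in the layerwise argument.

\begin{example}\label{ex:square}
Let $k_1,k_2\ge0$, let $f_1$ be $\delta>0$ times the indicator of the unit
square, and let $f_2=0$. The inputs are at distance $\delta$ in every $L^p$.
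For each $A$,
\[
\int_{\R^2}\K f_1([x,A])\,dx=\delta\|k_1\|_1,
\qquad
\int_{\R^2}\Phi f_1([x,A])\,dx=c\delta .
\]
Since $\lambda$ has infinite mass, $\int\Phi f_1\,d\mu=\infty$. Likewise
$\|\K f_1-\rho(g)\K f_2\|_{L^1(G_2)}=\infty$ for all $g$, so the hypothesis of
\cite[Theorem~4]{ML} fails however small $\delta$ is. It can fail even when
both outputs exist. Indeed, take $k_1\ge0$ even and, instead of $k_2\ge0$, take
$k_2([x,-A])=-k_2([x,A])$. The substitution $(A,z)\mapsto(-A,-z)$ in
\eqref{eq:net}, where $g=[x,A]$, then gives $\Phi f_1=0$.
\end{example}

A bounded last layer gives a guarantee that is not degenerate. The following
complement is not needed for Theorem~\ref{thm:main}. It joins the supremum
estimates of \cite[Theorems~2 and~3]{ML} to the usual Lipschitz argument for
max filters \cite{CIMP}.

\begin{theorem}[Stability under max pooling]\label{thm:max}
For bounded signals let $\Sigma_{\max}f=\sup_{h\in G_2}\Phi f(h)$. Then for all
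bounded $f_1,f_2$ and all $g_0\in G_2$,
\[
|\Sigma_{\max}f_1-\Sigma_{\max}f_2|\le c\,\|f_1-\rho(g_0)f_2\|_\infty ,
\]
with equality for nonnegative kernels and constant signals. The inequality also
holds for any other left-invariant pooling that is $1$-Lipschitz in the
supremum norm.
\end{theorem}

\section{Conclusion}

The stability theorem of Mohaddes and Lederer follows from the commutativity of
planar convolutions and one divergent integral. This route needs no estimate
for the individual layers and no case distinction between distances. It also
shows that, in this linear network, integration over all of $G_2$ returns zero
on every $L^p$ image for which it converges. The conclusion concerns the
continuous model only. It says nothing against implementations that average
over finitely many group elements, such as those used in numerical experiments.

\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:planar}}

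\begin{proof}
By Minkowski's inequality, an integral of translates of $|f|$ against a finite
measure lies in $L^p$ and so is finite almost everywhere. The same holds for
$|u|$ in $L^1$. This justifies Fubini's theorem in all three identities. For
the first, insert $hgz=x+A(gz)$ into \eqref{eq:net}. In the second, both sides
equal $\iint f(x+Ay+By')\,d\nu(y)\,d\nu(y')$. For the third, the Fourier
transform of $u(\cdot+Ay)$ is $e^{i(A^\top\xi)\cdot y}\,\hat u(\xi)$; integrate
this against $d\nu(y)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:zero}}

\begin{proof}
Put $u_A=T_Af$. Since $\Phi f\in L^1(G_2)$, Proposition~\ref{prop:planar} and
\eqref{eq:haar} give
\begin{equation}\label{eq:slices}
\int\|u_A\|_1\,d\lambda(A)<\infty,
\qquad
\Sigma f=\int\hat u_A(0)\,d\lambda(A).
\end{equation}
If $\nu=0$ there is nothing to prove. Otherwise $\varphi$ is nonzero on a
nonempty open set.

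Fix $B$ with $u_B\in L^1$, and let $\xi=(t,0)^\top$ with $t\ne0$. For almost
every $A$ we have $u_A\in L^1$, and taking Fourier transforms in
$T_Au_B=T_Bu_A$ yields
\begin{equation}\label{eq:key}
|\varphi(A^\top\xi)|\,|\hat u_B(\xi)|
=|\varphi(B^\top\xi)|\,|\hat u_A(\xi)|\le c\,\|u_A\|_1 .
\end{equation}
The right side is $\lambda$-integrable in $A$ by \eqref{eq:slices}. On the
other hand, if $a_1,a_2$ denote the rows of $A$, then
\[
\int|\varphi(A^\top\xi)|\,d\lambda(A)
=\int_{\R^2}|\varphi(ta_1)|\left(\int_{\R^2}\frac{da_2}{|\det A|^3}\right)da_1
=\infty ,
\]
because the inner integrand is positive and constant along lines parallel to
$a_1$. Thus \eqref{eq:key} forces $\hat u_B(\xi)=0$, and letting $t\to0$ gives
$\hat u_B(0)=0$. This holds for almost every $B$, so $\Sigma f=0$ by
\eqref{eq:slices}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:max}}

\begin{proof}
Let $f=f_1-\rho(g_0)f_2$. By \eqref{eq:net},
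$\|\Phi f_1-\rho(g_0)\Phi f_2\|_\infty=\|\Phi f\|_\infty\le c\|f\|_\infty$. The
inequality follows for every left-invariant $1$-Lipschitz pooling, and the
supremum is one of these. If the kernels are nonnegative, the constant signal
$\delta$ has output $c\delta$, which gives equality.
\end{proof}

\end{document}
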